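\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Strict dissipativity of state constrained wave equations]{A geometric
condition for strict dissipativity of state constrained wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

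\begin{abstract}
We characterize strict dissipativity for generalized linear-quadratic control of
the wave equation when the velocity is penalized on a set $\omega$ of positive
measure and is constrained to a ball of $L^p$. The equation is posed on a smooth
uniformly convex domain or, with a mass term, on a closed manifold, and the
control is a bounded distributed force. For $2<p<\infty$ we prove that strict
dissipativity, the near equilibrium turnpike property and an approximate
ellipticity property are all equivalent to one geometric condition: no
probability measure invariant under the ray flow has a spatial density in
$L^{p/2}$ that vanishes on $\omega$. For pointwise constraints, $p=\infty$, we
prove that the condition is sufficient, and that it is necessary on the flat
torus. The condition can hold without detectability. For a circular membrane and
$p\ge4$, any neighborhood of one boundary point suffices. On the sphere we find a
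strictly dissipative problem that has no quadratic storage function.

\smallskip
\noindent\textbf{Keywords.} optimal control, dissipativity, state constraints,
wave equation, detectability, geometric control condition, turnpike property
\end{abstract}

\maketitle

\section{Introduction}

Dissipativity in the sense of Willems \cite{Wil} bounds the growth of a storage
function by a supply. If the supply is the excess of a stage cost over its value
at the best equilibrium, the strict form of this inequality forces cheap
trajectories to spend most of their time near that equilibrium. This is the
turnpike property \cite{GM,TrZ}, on which the analysis of economic model
predictive control rests \cite{AAR,Gru}. A main advantage of this approach over
Riccati theory is that it allows for state constraints.

For linear dynamics and costs with quadratic and linear terms, the
finite-dimensional theory is due to Gr\"une and Guglielmi \cite{GG18,GG21}.
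Without constraints, strict dissipativity corresponds to detectability. With
bounded constraint sets that contain the equilibrium in their interior, only the
undamped modes have to be observable. In both cases quadratic storage functions
suffice. For equilibria on the boundary see \cite{LiG}. The infinite-dimensional
theory was started by Gr\"une, Muff and Schaller \cite{GMS}. They characterized
quadratic storage functions by the ellipticity of a Lyapunov-like operator,
derived this ellipticity from detectability under spectral assumptions, and
asked whether detectability is necessary. The spectral assumptions were removed
in \cite{GPS}, where a partial converse is also proved. Necessary conditions for
the unconstrained turnpike property are given in \cite{GuL}.

The definition in \cite{GMS} includes a constraint set, but the criteria in
\cite{GMS,GPS} do not use it. In infinite dimensions this matters, because
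pointwise bounds define sets with empty interior in the state space. The wave
equation is the natural test case. For a continuous weight, its detectability
amounts to the geometric control condition of \cite{RT,BLR}, i.e., every ray has
to meet the region $\omega$ on which the state is penalized. All modes are
undamped, so the finite-dimensional theory suggests that constraints cannot
weaken this requirement.

We show that they do, and we determine by how much. We consider waves on a
smooth uniformly convex domain or, with a mass term, on a closed manifold. The
velocity is bounded in $L^p$, and $\omega$ is any set of positive measure. Our
main result, Theorem~\ref{thm:main}, states that for $2<p<\infty$ the problem is
strictly dissipative if and only if no stationary distribution of rays avoids
$\omega$ and has a spatial density in $L^{p/2}$. The same condition
characterizes the near equilibrium turnpike property. Thus unobserved rays are
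harmless precisely when the waves that follow them must focus strongly enough to
violate the constraint. For $p=\infty$ we prove sufficiency in general, but
necessity only on the flat torus. Our storage functions are quadratic forms
whose coefficients depend on the energy, and an example shows that this
dependence cannot be avoided. Under pointwise constraints, therefore, strict
dissipativity implies neither detectability nor the existence of a quadratic
storage function.

Earlier turnpike results without geometric control, such as \cite{PZ,HZ},
concern unconstrained problems and compensate weak observability by regularity
of the data. Here no additional derivative is assumed. On the analytic side the
closest work is that of Burq and Lebeau \cite{BL}. They prove $L^p$ bounds for
random waves by concentration of measure, and decay of damped waves with random
data when the unobserved rays form a null set in phase space. We adapt their
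concentration argument to waves that follow a prescribed, possibly singular,
invariant measure. Our examples show that a null set of unobserved rays is not
sufficient for the present problem. Uniform $L^p$ bounds on eigenfunctions were
used in \cite{PTZ} to handle measurable observation sets, and the growth of
$L^p$ norms at caustics is classical, cf.\ \cite{ToZ}. The step from a resolvent
inequality to observability is taken from \cite{BZ,Mil}.

Section 2 introduces the problem. In Section 3 we construct storage functions
from an approximate form of ellipticity. Sections 4 and 5 prove sufficiency and
necessity of the geometric condition. Section 6 treats the disc, the sphere and
the torus, and Section 7 lists what remains open.

\section{Problem setting}

Let $X,U,Y$ be real Hilbert spaces. Let $A:D(A)\subset X\to X$ be skew-adjoint
with bounded inverse, and let $(\cT(t))_{t\in\R}$ be the group of isometries
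that it generates. Let $B\in L(U,X)$, $C\in L(X,Y)$, $s\in X$, $v\in U$, and let
$R\in L(U,U)$ be self-adjoint with $\langle u,Ru\rangle\ge c_R\|u\|^2$ for some
$c_R>0$. With the stage cost
\[
\ell(x,u)=\|Cx\|^2+\langle u,Ru\rangle+\langle s,x\rangle+\langle v,u\rangle
\]
and a set $\cX\subset X$ we associate the optimal control problem (OCP)
\begin{equation}\label{OCP}
\begin{split}
\min_{u\in L^2(0,T;U)}\ &\int_0^T\ell(x(t),u(t))\,dt\\
&\dot x=Ax+Bu,\qquad x(0)=x_0,\qquad x(t)\in\cX\quad\forall t\in[0,T].
\end{split}
\end{equation}
Solutions are understood in the mild sense. A pair $(x,u)$ that satisfies the
constraints for some $x_0$ is called admissible.

The function $u\mapsto\ell(-A^{-1}Bu,u)$ is strongly convex. Denote its
minimizer by $u_e$ and set $x_e=-A^{-1}Bu_e$ and $q=(A^*)^{-1}(2C^*Cx_e+s)$. The
optimality condition reads $B^*q=2Ru_e+v$. Expanding $\ell$ at $(x_e,u_e)$ thus
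gives, for $x\in D(A)$ and $u\in U$,
\begin{equation}\label{eq:rot}
\ell(x,u)-\ell(x_e,u_e)=\langle q,Ax+Bu\rangle+\|C(x-x_e)\|^2
+\langle u-u_e,R(u-u_e)\rangle .
\end{equation}

The first of the following definitions is the one from \cite{GMS}. The second
follows \cite{GM,GG21}. We write $\mathcal K$ for the set of continuous,
strictly increasing functions on $[0,\infty)$ that vanish at $0$.

\begin{definition}[Strict (pre)-dissipativity]
The OCP \eqref{OCP} is \emph{strictly pre-dissipative} on $\cX$ if there are
$\lambda\in C^1(X,\R)$, bounded on bounded sets, and $\alpha\in\mathcal K$ with
\begin{equation}\label{eq:diss}
D\lambda(x)(Ax+Bu)\le\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)
\end{equation}
for all $x\in\cX\cap D(A)$ and $u\in U$. It is \emph{strictly dissipative} on
$\cX$ if the storage function $\lambda$ can be chosen bounded from below.
\end{definition}

\begin{definition}[Turnpike property]
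The OCP \eqref{OCP} has the \emph{near equilibrium turnpike property} on $\cX$
if for all $E,\eps>0$ there is $N>0$ with the following property. For every
$T>0$ and every admissible pair with
\[
\|x(0)\|\le E\qquad\text{and}\qquad
\int_0^T\ell(x(t),u(t))\,dt\le T\ell(x_e,u_e)+E,
\]
the set $\{t\in[0,T]\,|\,\|x(t)-x_e\|\ge\eps\}$ has measure at most $N$.
\end{definition}

Section 3 is valid in this generality. From Section 4 on we always assume the
following.

\begin{assumption}\label{as:wave}
The set $M$ is compact, connected, of dimension $d\ge2$, and is either
\begin{itemize}
\item[(a)] a smooth Riemannian manifold without boundary, or
\item[(b)] the closure of a convex domain in $\R^d$ whose boundary is smooth and
has positive principal curvatures.
\end{itemize}
Let $\Delta$ be the Laplacian, with Dirichlet conditions in case (b). Let
$\Lambda=(k-\Delta)^{1/2}$, where $k>0$ in case (a) and $k\ge0$ in case (b). The
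state is $x=(w,z)\in X=D(\Lambda)\times L^2(M)$ with
$\|x\|^2=\|\Lambda w\|_2^2+\|z\|_2^2$, and
\[
A(w,z)=(z,-\Lambda^2w),\qquad Bu=(0,B_0u),\qquad C(w,z)=cz .
\]
Here $D(A)=D(\Lambda^2)\times D(\Lambda)$, $B_0\in L(U,L^2(M))$, and
$c\in L^\infty(M)$ is such that $\omega=\{c\ne0\}$ has positive measure. For
some $r>0$ and $p\in(2,\infty]$ the constraint set is
\[
\cX_p=\{(w,z)\in X\,|\,\|z\|_p\le r\}.
\]
\end{assumption}

The dynamics are thus $\ddot w-\Delta w+kw=B_0u$, and $\cX_\infty$ is the
pointwise constraint $|\dot w|\le r$. Every equilibrium has zero velocity.
Hence $\cX_p$ contains all equilibria, and $\cX_p-x_e=\cX_p$. In particular,
\eqref{eq:diss} cannot hold with another equilibrium in place of $(x_e,u_e)$. The
map
\begin{equation}\label{eq:half}
(w,z)\mapsto\psi=\Lambda w+iz
\end{equation}
is a real-linear isometry of $X$ onto $L^2(M;\mathbb C)$. It transforms $\cT(t)$
into $e^{-it\Lambda}$, and $|z|\le|\psi|$ pointwise. We set $m=p/2$ and denote
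the conjugate exponent of $m$ by $m'\in[1,\infty)$.

\section{An approximate ellipticity condition for strict dissipativity}

\begin{definition}
The OCP \eqref{OCP} is \emph{approximately elliptic} on $\cX$ if for every
$\eps>0$ there are $K>0$ and a self-adjoint $P\in L(X,X)$ such that
\begin{equation}\label{eq:ell}
K\|C\xi\|^2-2\langle P\xi,A\xi\rangle\ge\|\xi\|^2-\eps
\qquad\forall\xi\in(\cX-x_e)\cap D(A).
\end{equation}
\end{definition}

If $x_e$ is an interior point of $\cX$, then by homogeneity this is the
ellipticity condition of \cite{GMS,GPS}. In general, $K$ and $P$ may blow up as
$\eps\to0$. The next proof combines all these operators into one storage
function. As in \cite{GMS}, small prefactors absorb the control.

\begin{theorem}\label{thm:storage}
If the OCP \eqref{OCP} is approximately elliptic on $\cX$, then it is strictly
dissipative on $\cX$. The storage function can be chosen as
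\[
\lambda(x)=\langle q,x\rangle+\big\langle\xi,P(\|\xi\|^2)\xi\big\rangle,
\qquad\xi=x-x_e,
\]
with nonnegative self-adjoint operators $P(t)\in L(X,X)$, $t\ge0$.
\end{theorem}

\begin{proof}
Let $K_n,P_n$ satisfy \eqref{eq:ell} with $\eps=1/n$. As
$\langle\xi,A\xi\rangle=0$, we may add a multiple of the identity to $P_n$ and
assume $P_n\ge I$. Choose a smooth nondecreasing $\vartheta_n:\R\to[0,1]$ that
equals $0$ on $(-\infty,2/n]$ and $1$ on $[4/n,\infty)$. Set
\[
\lambda_n(\xi)=\vartheta_n(\|\xi\|^2)^2\,\langle\xi,P_n\xi\rangle .
\]
Omitting the argument $\|\xi\|^2$ of $\vartheta_n$, we have for $f\in X$
\[
D\lambda_n(\xi)f=2\vartheta_n^2\langle P_n\xi,f\rangle
+4\vartheta_n\vartheta_n'\langle\xi,P_n\xi\rangle\langle\xi,f\rangle .
\]
Since $\vartheta_n'$ has compact support, there is $L_n\ge\|P_n\|$ with
$\|D\lambda_n(\xi)\|\le L_n\vartheta_n\|\xi\|$. The second term vanishes for
$f=A\xi$. Moreover, $\|\xi\|^2-1/n\ge\frac12\|\xi\|^2$ wherever
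$\vartheta_n\ne0$. For $\xi\in(\cX-x_e)\cap D(A)$ and $\eta\in U$ we obtain
\begin{align}
D\lambda_n(\xi)(A\xi+B\eta)
&\le K_n\|C\xi\|^2-\tfrac12\vartheta_n^2\|\xi\|^2
+L_n\|B\|\,\vartheta_n\|\xi\|\|\eta\|\notag\\
&\le K_n\|C\xi\|^2+L_n^2\|B\|^2\|\eta\|^2-\tfrac14\vartheta_n^2\|\xi\|^2 .
\label{eq:piece}
\end{align}
Choose $\gamma_n>0$ with $\sum\gamma_nK_n\le1$,
$\sum\gamma_nL_n^2\|B\|^2\le c_R$ and $\sum\gamma_nL_n<\infty$, and define
\[
\lambda(x)=\langle q,x\rangle+\sum_{n\ge1}\gamma_n\lambda_n(x-x_e),\qquad
\alpha(t)=\frac{t^2}4\sum_{n\ge1}\gamma_n\vartheta_n(t^2)^2 .
\]
The first series and its derivative converge uniformly on bounded sets. Hence
$\lambda$ is $C^1$ and bounded on bounded sets. It is bounded from below, because
$\lambda(x)\ge\langle q,x\rangle+\gamma_1\|x-x_e\|^2$ for $\|x-x_e\|\ge2$. The
second series is continuous, nondecreasing and positive for $t>0$, so
$\alpha\in\mathcal K$. Finally, sum \eqref{eq:piece} with the weights $\gamma_n$
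for $\xi=x-x_e$ and $\eta=u-u_e$. Together with \eqref{eq:rot} this gives
\eqref{eq:diss}.
\end{proof}

\section{A sufficient condition without detectability}

Let $M^\circ$ be the interior of $M$. Let $\Sigma$ be the unit cosphere bundle of
$M$, with projection $\pr:\Sigma\to M$ and fibers $S_y$, and set
$\Sigma^\circ=\pr^{-1}(M^\circ)$. In case (b), each direction at a boundary point
is identified with its mirror image. By $\phi_t$ we denote the geodesic flow in
case (a) and the billiard flow in case (b), and we call its orbits rays. In case
(b), a ray either glides along $\partial M$ for all times or meets $\partial M$
only transversally, and then finitely often in bounded time. In both cases
$\phi_t$ is a continuous flow on the compact metrizable space $\Sigma$, and it
preserves the Liouville measure $d\zeta=dy\,dS$, cf.\
\cite[Section 24.3]{Hor} and \cite{GL}. We write $\mathcal M$ for the set of
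invariant Borel probability measures on $\Sigma$. It is convex and weak$^*$
compact.

\begin{definition}
Condition $(G_p)$ holds if there is no $\mu\in\mathcal M$ such that
\begin{equation}\label{eq:bad}
\pr_*\mu=\rho\,dy\quad\text{with}\quad\rho\in L^{p/2}(M)
\quad\text{and}\quad\rho=0\ \text{a.e.\ on }\omega .
\end{equation}
\end{definition}

\begin{remark}\label{rem:open}
Condition $(G_p)$ becomes weaker as $p$ grows. If $\omega$ is open, the support
of a measure with \eqref{eq:bad} consists of rays that never meet $\omega$. So
$(G_p)$ holds for all $p>2$ as soon as these rays cover only a null set of $M$.
The geometric control condition demands that there be no such rays at all.
\end{remark}

In this section we use two known facts.
\begin{itemize}
\item[(F1)] An eigenfunction of $\Lambda$ does not vanish on a set of positive
measure. Indeed, an interior density point of its zero set would be a zero of
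infinite order, which is excluded by \cite{Aro}.
\item[(F2)] Let $h_n\to0$, $f_n\in D(\Delta)$, $\|f_n\|_2\to1$ and
$\|(h_n^2\Delta+1)f_n\|_2=o(h_n)$. Then a subsequence of $|f_n|^2dy$ converges
weak$^*$ to $\pr_*\mu$ for some $\mu\in\mathcal M$. This is the invariance of
semiclassical measures. See \cite[Chapters 5 and 14]{Zwo} for case (a), and
\cite{GL,Leb} and \cite[Section 3]{ALM} for case (b).
\end{itemize}

We first dualize $(G_p)$. It means that the weight $c^2$ can be completed to one
that sees all rays by adding a function that is small in $L^{m'}$.

\begin{lemma}\label{lem:dual}
Let $(G_p)$ hold and let $\delta>0$. Then there are $W\in C(M)$, $K\ge0$ and
$V\ge0$ such that
\begin{equation}\label{eq:W}
0\le W\le Kc^2+V\ \text{a.e.},\qquad\|V\|_{m'}\le\delta,
\end{equation}
and $\int_MW\,d(\pr_*\mu)\ge1$ for all $\mu\in\mathcal M$.
\end{lemma}

\begin{proof}
The set $\mathcal W$ of all $W\in C(M)$ that satisfy \eqref{eq:W} for some $K,V$
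is convex. If the claim fails, the minimax theorem \cite{Sio} gives
\[
\min_{\mu\in\mathcal M}\ \sup_{W\in\mathcal W}\int W\,d(\pr_*\mu)
=\sup_{W\in\mathcal W}\ \min_{\mu\in\mathcal M}\int W\,d(\pr_*\mu)\le1 .
\]
Let $\mu$ be a minimizer. For $0\ne f\in C(M)$ we have
$\delta|f|/\|f\|_{m'}\in\mathcal W$, and hence
$|\int f\,d(\pr_*\mu)|\le\delta^{-1}\|f\|_{m'}$. As $m'<\infty$, it follows that
$\pr_*\mu=\rho\,dy$ with $\rho\in L^m$. Now fix $K>0$ and take continuous
$W_n\ge0$ with $W_n\to Kc^2$ in $L^{m'}$. Then $W_n\in\mathcal W$ for large $n$,
so $K\int c^2\rho\,dy\le1$. Since $K$ is arbitrary, $\rho=0$ a.e.\ on $\omega$.
This contradicts $(G_p)$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as:wave} and $(G_p)$ hold, where $2<p\le\infty$. Then, on
$\cX_p$, the OCP \eqref{OCP} is approximately elliptic and strictly dissipative,
and it has the near equilibrium turnpike property.
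\end{theorem}

\begin{proof}
Given $\eps>0$, take $W,K,V$ from Lemma~\ref{lem:dual} with
$\delta=\eps/(8r^2)$. Define nonnegative operators $G_n\in L(X,X)$ by
$G_n(w,z)=(0,(W+nc^2)z)$.

\textbf{Step 1: A resolvent inequality.} We claim that for some $n\in\mathbb N$,
in the complexification of $X$,
\begin{equation}\label{eq:res}
\|x\|^2\le4\langle G_nx,x\rangle+n\|(A-i\tau)x\|^2
\qquad\forall x\in D(A),\ \tau\in\R .
\end{equation}
Otherwise there are $\tau_n\in\R$ and $x_n=(w_n,z_n)\in D(A)$ with
\[
\|x_n\|=1,\qquad(A-i\tau_n)x_n\to0,\qquad\|cz_n\|_2\to0,\qquad
\int W|z_n|^2dy\le\tfrac14 .
\]
After complex conjugation we may assume $\tau_n\ge0$. Set
$f_n^\pm=(\Lambda w_n\pm iz_n)/\sqrt2$. Then
$\|f_n^+\|_2^2+\|f_n^-\|_2^2=1$ and
\[
\|(A-i\tau_n)x_n\|^2=\|(\Lambda+\tau_n)f_n^+\|_2^2
+\|(\Lambda-\tau_n)f_n^-\|_2^2 .
\]
Since $\Lambda$ is strictly positive, $f_n^+\to0$. Hence $f_n:=f_n^-$ satisfies
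$f_n+i\sqrt2z_n\to0$, and
\begin{equation}\label{eq:seq}
\|f_n\|_2\to1,\quad(\Lambda-\tau_n)f_n\to0,\quad cf_n\to0,\quad
\limsup_{n\to\infty}\int W|f_n|^2dy\le\tfrac12 .
\end{equation}
Suppose that $\tau_n$ has a bounded subsequence. As $\Lambda^{-1}$ is compact, a
subsequence of $f_n$ then converges to an eigenfunction that vanishes on
$\omega$. This contradicts (F1), so $\tau_n\to\infty$.

Set $\sigma_n=\|(\Lambda-\tau_n)f_n\|_2^{1/2}+1/n$ and replace $f_n$ by its
spectral projection onto $[\tau_n-\sigma_n,\tau_n+\sigma_n]$. This changes $f_n$
by at most $\sigma_n$ in $L^2$ and preserves \eqref{eq:seq}. Now
\[
\|(\tau_n^{-2}\Delta+1)f_n\|_2\le\tau_n^{-2}\big(k+\sigma_n(2\tau_n+\sigma_n)\big)
=o(1/\tau_n).
\]
By (F2), a subsequence of $\int W|f_n|^2dy$ converges to
$\int W\,d(\pr_*\mu)\ge1$ for some $\mu\in\mathcal M$. This contradicts
\eqref{eq:seq} and proves \eqref{eq:res}.

\textbf{Step 2: Approximate ellipticity.} Fix such an $n$. Choose a real
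$\beta\in C_c^\infty(0,\infty)$ with $\int\beta^2=1$ and
$\int\dot\beta^2\le1/(2n)$. For $x\in D(A)$, the function
$g(t)=\beta(t)\cT(t)x$ solves $\dot g-Ag=\dot\beta\,\cT(\cdot)x$. Apply
\eqref{eq:res} to its Fourier transform $\hat g(\tau)$ and integrate in $\tau$.
Since $\|\cT(t)x\|=\|x\|$, Plancherel's theorem gives
\begin{equation}\label{eq:obs}
\|x\|^2\le8\int_0^\infty\beta(t)^2\langle G_n\cT(t)x,\cT(t)x\rangle\,dt .
\end{equation}
Define a self-adjoint $P\in L(X,X)$ by
\[
Px=-8\int_0^\infty\Big(\int_t^\infty\beta^2\Big)\,\cT(t)^*G_n\cT(t)x\,dt .
\]
For $x\in D(A)$, integration by parts and \eqref{eq:obs} yield
\[
2\langle Px,Ax\rangle
=-8\int_0^\infty\Big(\int_t^\infty\beta^2\Big)\frac d{dt}
\langle G_n\cT(t)x,\cT(t)x\rangle\,dt
\le8\langle G_nx,x\rangle-\|x\|^2 .
\]
If $x=(w,z)$ also lies in $\cX_p$, then \eqref{eq:W} and H\"older's inequality
give
\[
\langle G_nx,x\rangle\le(K+n)\|Cx\|^2+\|V\|_{m'}\|z\|_p^2
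\le(K+n)\|Cx\|^2+\eps/8 .
\]
So \eqref{eq:ell} holds with the constant $8(K+n)$. By
Theorem~\ref{thm:storage}, the OCP is strictly dissipative on $\cX_p$.

\textbf{Step 3: The turnpike property.} Let $(x,u)$ be admissible. To integrate
\eqref{eq:diss} we regularize $x$ within $\cX_p$. For $\sigma>0$ let $H_\sigma$
act as $e^{\sigma\Delta}$ on both components of the state. It maps $X$ boundedly
into $D(A)$ and commutes with $\cT(t)$. It preserves $\cX_p$, because the heat
semigroup is contractive on $L^p$. Thus $x_\sigma=H_\sigma x$ is absolutely
continuous with values in $\cX_p\cap D(A)$, and almost everywhere
\[
\frac d{dt}\lambda(x_\sigma)\le\ell(x_\sigma,u)-\ell(x_e,u_e)
-\alpha(\|x_\sigma-x_e\|)+D\lambda(x_\sigma)(H_\sigma-I)Bu .
\]
As $\sigma\to0$, we have $x_\sigma\to x$ uniformly and $(H_\sigma-I)Bu\to0$ in
$L^1(0,T;X)$. Further, $D\lambda$ is bounded on the relatively compact set
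$\{x_\sigma(t)\,|\,\sigma\le1,\ t\in[0,T]\}$. Integrating and passing to the
limit gives
\begin{equation}\label{eq:int}
\int_0^T\alpha(\|x-x_e\|)\,dt\le\lambda(x(0))-\lambda(x(T))
+\int_0^T\big(\ell(x,u)-\ell(x_e,u_e)\big)\,dt .
\end{equation}
The turnpike property follows with
$N=\big(E+\sup_{\|x\|\le E}\lambda(x)-\inf\lambda\big)/\alpha(\eps)$.
\end{proof}

\section{Necessity of the geometric condition}

Suppose that $\mu\in\mathcal M$ satisfies \eqref{eq:bad} with $p<\infty$. We
will construct almost unobserved waves that satisfy an $L^p$ bound at every
instant of $[0,T]$. The main point is that this bound must not depend on $T$,
although $\mu$ may be singular and the flow may be unstable. We write $\lesssim$
for inequalities up to a constant that may depend on $T$ but not on the small
parameters $\eps$ and $h$.

For $a\in C_c(\Sigma^\circ)$, the spatial density of $a\,d\zeta$ after time $t$ is
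\[
\rho_a(t,y)=\int_{S_y}a\circ\phi_{-t}\,dS,\qquad y\in M^\circ .
\]

\begin{lemma}\label{lem:smooth}
Let $2<p<\infty$ and let $\mu\in\mathcal M$ satisfy \eqref{eq:bad}. For all
$T,\delta>0$ there is a real $b\in C_c^\infty(\Sigma^\circ)$ such that $a=b^2$
satisfies
\[
\int a\,d\zeta=1\qquad\text{and}\qquad
\|(\rho_a-2\rho)_+\|_{L^m((0,T)\times M)}<\delta .
\]
\end{lemma}

\begin{proof}
Since $\mu(\Sigma^\circ)=1$, there is a compact $\Sigma_1\subset\Sigma^\circ$
with $\mu(\Sigma_1)\ge\frac12$. Let $\mu_1\le2\mu$ be the normalized restriction
of $\mu$ to $\Sigma_1$. Denote by $O_\eps(\zeta)$ the ball of radius $\eps$ around
$\zeta\in\Sigma_1$ for a fixed Riemannian metric on $\Sigma^\circ$.

There is $L>0$ such that for small $\eps$, all $\zeta\in\Sigma_1$ and all
$t\in[0,T]$, the set $\phi_t(O_\eps(\zeta))$ lies over the ball of radius $L\eps$
around $\pr\phi_t\zeta$ and meets each fiber in a set of measure at most
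$L\eps^{d-1}$. In case (a) this follows from the Lipschitz continuity of the flow.
In case (b), the rays that start near $\Sigma_1$ have a bounded number of
uniformly transversal reflections up to time $T+1$. The times, points and
directions of these reflections depend smoothly on the initial point. Hence
$\phi_t(O_\eps(\zeta))$ consists of at most two pieces, one before and one after a
reflection. Each has diameter $\lesssim\eps$ in $M\times\mathbb S^{d-1}$ and lies
over points within distance $\lesssim\eps$ of $\pr\phi_t\zeta$.

Choose continuous kernels $0\le J_\eps\lesssim\eps^{1-2d}$ such that, for
$\zeta\in\Sigma_1$, the function $J_\eps(\cdot,\zeta)$ has integral one and
vanishes outside $O_\eps(\zeta)$. Set
$a_\eps=\int J_\eps(\cdot,\zeta)\,d\mu_1(\zeta)$. By the previous paragraph and
the invariance of $\mu$,
\[
\rho_{a_\eps}(t,y)\lesssim\eps^{-d}\,
\mu\{\zeta\,|\,\dist(y,\pr\phi_t\zeta)\le L\eps\}
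=\eps^{-d}\int_{\dist(y,y')\le L\eps}\rho(y')\,dy' .
\]
By Schur's test, $\rho_{a_\eps}$ is bounded in the reflexive space
$L^m((0,T)\times M)$. Let $\bar\rho$ be a weak limit along a sequence
$\eps\to0$. For continuous $f\ge0$ on $[0,T]\times M$ we have
\begin{align*}
\iint f\rho_{a_\eps}\,dy\,dt
&=\iint f(t,\pr\phi_t\zeta)\,a_\eps(\zeta)\,d\zeta\,dt\\
&\longrightarrow\iint f(t,\pr\phi_t\zeta)\,d\mu_1(\zeta)\,dt
\le2\iint f\rho\,dy\,dt .
\end{align*}
Hence $\bar\rho\le2\rho$. By Mazur's lemma, a finite convex combination $\bar a$
of the $a_\eps$ satisfies $\|\rho_{\bar a}-\bar\rho\|_{L^m}<\delta$. It remains
to approximate $\sqrt{\bar a}$ uniformly by real functions
$b\in C_c^\infty(\Sigma^\circ)$ with $\int b^2d\zeta=1$. Then $\rho_{b^2}$
approximates $\rho_{\bar a}$ uniformly.
\end{proof}

To pass from rays to waves we need two more known facts. Let $\Psi$ be the class
of classical pseudodifferential operators of order zero whose kernels have
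compact support in $M^\circ\times M^\circ$. We regard the principal symbol
$\sigma(F)$ of $F\in\Psi$ as a function on $\Sigma$. Let $(e_j)$ be a real
orthonormal basis with $\Lambda e_j=\tau_je_j$, and let $E_h$ be the complex span
of the $e_j$ with $\tau_j\le1/h$. Fix a real $\chi\in C_c^\infty(0,1)$ with
$\int\chi(t)^2t^{d-1}dt=(2\pi)^d$ and set
\[
\Phi_{h,y}=h^{d/2}\sum_j\chi(h\tau_j)\,e_j(y)\,e_j .
\]
\begin{itemize}
\item[(F3)] Let $F\in\Psi$, $t\in\R$ and let $\beta\in C_c^\infty(M^\circ)$ be
real. Up to a compact operator on $L^2$, the operator
$\beta e^{-it\Lambda}Fe^{it\Lambda}\beta$ belongs to $\Psi$ and has the principal
symbol $\beta^2\,\sigma(F)\circ\phi_{-t}$. This is Egorov's theorem. See
\cite[Chapter 25]{Hor}, and \cite{ZZ} for transversal reflections. The value of
$k$ plays no role, as $e^{it\Lambda}-e^{it\sqrt{-\Delta}}$ is compact.
\item[(F4)] We have $\|f\|_\infty\lesssim h^{-d/2}\|f\|_2$ for $f\in E_h$. In
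particular, $\Phi_{h,y}$ is bounded in $L^2$ uniformly in $h$ and $y$. For
$y\in M^\circ$ and $h\to0$ it tends weakly to zero, its $L^2$ norm outside any
neighborhood of $y$ tends to zero, and
$\langle F\Phi_{h,y},\Phi_{h,y}\rangle\to\int_{S_y}\sigma(F)\,dS$ for all
$F\in\Psi$. The first statement follows from the diagonal bound for the heat
kernel. The others form the local Weyl law. They hold because, in $M^\circ$,
$\chi(h\Lambda)$ is a semiclassical pseudodifferential operator with principal
symbol $\chi(|\cdot|)$, cf.\ \cite[Chapter 14]{Zwo} and
\cite[Section 17.5]{Hor}.
\end{itemize}

\begin{proposition}\label{prop:waves}
Let $2<p<\infty$ and let $(G_p)$ fail. Then there is $\kappa>0$ such that for
all $T,\delta_0>0$ some wave $\psi(t)=e^{-it\Lambda}\psi_0$, where $\psi_0$ is a
finite sum of eigenfunctions, satisfies
\begin{equation}\label{eq:waves}
\|\psi_0\|_2=1,\qquad\max_{0\le t\le T}\|\psi(t)\|_p\le\kappa,\qquad
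\int_0^T\|c\psi(t)\|_2^2\,dt\le\delta_0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu\in\mathcal M$ satisfy \eqref{eq:bad} and let $\delta\in(0,1)$. Take
$a=b^2$ from Lemma~\ref{lem:smooth} for the horizon $T+1$. Choose $F_0\in\Psi$
with principal symbol $b$ and set $F=F_0F_0^*\ge0$. On $E_h$ define
\[
\Gamma_h=h^d\int_0^1e^{-it\Lambda}\chi(h\Lambda)F\chi(h\Lambda)e^{it\Lambda}\,dt,
\qquad\text{so that}\quad\Gamma_h\ge0,\quad\|\Gamma_h\|\lesssim h^d .
\]
Let $g=\sum_{\tau_j\le1/h}g_je_j$ with independent standard complex Gaussian
variables $g_j$, and consider the random wave
$\psi(t)=e^{-it\Lambda}\Gamma_h^{1/2}g$.

\textbf{Step 1: The variance.} The value $\psi(t)(y)$ is a centered complex
Gaussian variable with variance
\[
\nu_h(t,y)=\int_t^{t+1}f_h(t',y)\,dt',\qquad\text{where}\quad
f_h(t,y)=\langle e^{-it\Lambda}Fe^{it\Lambda}\Phi_{h,y},\Phi_{h,y}\rangle .
\]
By (F4), the functions $f_h$ are uniformly bounded. For $y\in M^\circ$ choose
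$\beta\in C_c^\infty(M^\circ)$ with $\beta=1$ near $y$. Replacing $\Phi_{h,y}$ by
$\beta\Phi_{h,y}$ changes $f_h(t,y)$ by $o(1)$. Thus (F3) and (F4) give
$f_h(t,y)\to\rho_a(t,y)$ as $h\to0$. By dominated convergence, this also holds in
$L^m((0,T+1)\times M)$. Therefore
\begin{equation}\label{eq:trace}
\tr\Gamma_h=\int_M\nu_h(0,y)\,dy\longrightarrow1 .
\end{equation}
Moreover, Jensen's inequality shows that for small $h$ and every $t\in[0,T]$
\begin{equation}\label{eq:var}
\|(\nu_h(t,\cdot)-2\rho)_+\|_m\le\|(f_h-2\rho)_+\|_{L^m((0,T+1)\times M)}
\le\delta .
\end{equation}

\textbf{Step 2: Energy and output.} The variable $\|\psi(0)\|_2^2$ has mean
$\tr\Gamma_h$ and variance $\tr\Gamma_h^2\le\|\Gamma_h\|\tr\Gamma_h\to0$. By
\eqref{eq:trace}, with probability tending to one,
\begin{equation}\label{eq:ev1}
\tfrac12\le\|\psi(0)\|_2\le2 .
\end{equation}
Since $c^2\rho=0$, \eqref{eq:var} gives
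$\mathbb E\|c\psi(t)\|_2^2=\int c^2\nu_h(t,y)\,dy\le\delta\|c^2\|_{m'}$. By
Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:ev2}
\int_0^T\|c\psi(t)\|_2^2\,dt\le2\delta T\|c^2\|_{m'} .
\end{equation}

\textbf{Step 3: The constraint.} Let $\kappa_p=(\mathbb E|g_1|^p)^{1/p}$. For
fixed $t\in[0,T]$, \eqref{eq:var} gives
\[
\mathbb E\|\psi(t)\|_p\le\big(\mathbb E\|\psi(t)\|_p^p\big)^{1/p}
=\kappa_p\|\nu_h(t,\cdot)\|_m^{1/2}
\le\kappa_p(2\|\rho\|_m+1)^{1/2}=:\kappa_0 .
\]
The constant $\kappa_0$ depends neither on $T$ nor on $\delta$. By (F4) and
interpolation,
\begin{equation}\label{eq:bern}
\|f\|_p\lesssim h^{d/p-d/2}\|f\|_2\qquad\forall f\in E_h .
\end{equation}
Hence $g\mapsto\|\psi(t)\|_p$ is Lipschitz on $E_h$ with a constant
$L_h\lesssim h^{d/p}$ independent of $t$. The Gaussian concentration inequality
\cite{Led} gives
\[
\mathbb P\big(\|\psi(t)\|_p>\kappa_0+1\big)\le\exp\big(-1/(2L_h^2)\big),
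\]
which decays faster than any power of $h$. So, with probability tending to one,
$\|\psi(t)\|_p\le\kappa_0+1$ at all points of $[0,T]\cap h^{d+2}\Z$. On the event
\eqref{eq:ev1}, estimate \eqref{eq:bern} gives
$\|\dot\psi(t)\|_p=\|\Lambda\psi(t)\|_p\lesssim h^{-d/2-1}$. Consequently, with
probability tending to one,
\begin{equation}\label{eq:ev3}
\max_{0\le t\le T}\|\psi(t)\|_p\le\kappa_0+2 .
\end{equation}

For small $h$, some realization satisfies \eqref{eq:ev1}, \eqref{eq:ev2} and
\eqref{eq:ev3}. We divide it by $\|\psi(0)\|_2$. This gives \eqref{eq:waves} with
$\kappa=2\kappa_0+4$, provided that $\delta$ was chosen with
$8\delta T\|c^2\|_{m'}\le\delta_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:wave} hold with $2<p<\infty$. Then the following
statements about the OCP \eqref{OCP} on $\cX_p$ are equivalent.
\begin{itemize}
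\item[(i)] It is strictly dissipative.
\item[(ii)] It is strictly pre-dissipative.
\item[(iii)] It has the near equilibrium turnpike property.
\item[(iv)] It is approximately elliptic.
\item[(v)] Condition $(G_p)$ holds.
\end{itemize}
In particular, these properties depend only on $M$, $\omega$ and $p$.
\end{theorem}

\begin{proof}
The implications (v) $\Rightarrow$ (iv) and (v) $\Rightarrow$ (iii) are contained
in Theorem~\ref{thm:suff}. Theorem~\ref{thm:storage} gives (iv) $\Rightarrow$
(i), and (i) $\Rightarrow$ (ii) is trivial. It remains to show that (ii) and (iii)
fail if (v) fails.

Let $\kappa$ be as in Proposition~\ref{prop:waves} and set $\eps=r/\kappa$. Given
$T$, take $\psi$ satisfying \eqref{eq:waves} with $\delta_0=1$. Let $\xi(t)$
correspond to $\eps\psi(t)$ under \eqref{eq:half}. Then $x=x_e+\xi$ and
$u\equiv u_e$ form an admissible classical solution with $\|x(t)-x_e\|=\eps$ for
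all $t\in[0,T]$. By \eqref{eq:rot},
\[
\int_0^T\big(\ell(x,u)-\ell(x_e,u_e)\big)\,dt
=\langle q,\xi(T)-\xi(0)\rangle+\int_0^T\|C\xi\|^2dt\le2\eps\|q\|+\eps^2 .
\]
Since $\eps$ does not depend on $T$, this contradicts (iii). If (ii) held,
integration of \eqref{eq:diss} would give
\[
T\alpha(\eps)\le2\sup_{\|x-x_e\|\le\eps}|\lambda(x)|+2\eps\|q\|+\eps^2
\]
for all $T$, which is impossible.
\end{proof}

\begin{remark}\label{rem:after}
(a) The last argument also excludes discontinuous storage functions that are
bounded on bounded sets and satisfy \eqref{eq:int}. It applies to $p=\infty$
whenever waves with \eqref{eq:waves} exist. Since $\eps$ may be decreased, it also
applies if $\cX_p$ is intersected with a ball of $X$ around $x_e$.

(b) Property (iii) applies to the optimal solutions from every $x_0$ that can be
steered to $x_e$ within $\cX_p$. Conversely, let $(G_p)$ fail, $p<\infty$, $s=0$
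and $v=0$, so that $(x_e,u_e)=(0,0)$. Take $x_0=\xi(0)$ as above, but with
$\delta_0$ small. An optimal control satisfies
$c_R\|u\|_{L^2}^2\le\eps^2\delta_0$, and hence
$\|x(t)\|\ge\eps-\eps\|B\|(T\delta_0/c_R)^{1/2}\ge\eps/2$ on $[0,T]$. Thus even
optimal solutions violate (iii).

(c) Suppose that $(A,C)$ is exponentially detectable. By \cite[Theorem 17]{GPS},
\eqref{eq:ell} then holds with $\eps=0$ on all of $D(A)$. By
Theorem~\ref{thm:main}, detectability therefore implies $(G_p)$ for every $p>2$.
\end{remark}

\section{Examples}

\begin{example}[The circular membrane]
Let $M$ be the closed unit disc. Let $\omega$ be a relatively open subset that
meets $\partial M$, and let $c=1_\omega$. \emph{Then the OCP is strictly
dissipative on $\cX_p$ for $4\le p\le\infty$. If some diameter misses
$\overline\omega$, it is not strictly pre-dissipative on $\cX_p$ for $2<p<4$, and
$(A,C)$ is not exponentially detectable.}

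For the first claim it suffices to verify $(G_4)$. Suppose that
$\mu\in\mathcal M$ satisfies \eqref{eq:bad} with $\rho\in L^2$. Gliding rays carry
no mass. Any other ray consists of chords at a fixed distance $a\in[0,1)$ from
the center, and successive reflection points differ by the angle $2\arccos a$. If
this is an irrational multiple of $\pi$, the ray meets $\omega$. By
Remark~\ref{rem:open}, $\mu$ is therefore carried by countably many values of $a$.
One of them has a mass $\mu_a>0$. For small $\sigma$, the corresponding rays spend
the fraction $\sigma/\sqrt{1-a^2}$ of their time in
\[
N_\sigma=\{y\,|\,a^2\le|y|^2\le a^2+\sigma^2\},
\]
a set of area $\pi\sigma^2$. This leads to the contradiction
\begin{equation}\label{eq:caustic}
\mu_a\sigma\le\int_{N_\sigma}\rho\,dy
\le\sqrt\pi\,\sigma\,\|\rho\|_{L^2(N_\sigma)}=o(\sigma).
\end{equation}

If a diameter misses $\overline\omega$, so do all diameters in a small interval of
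angles. The uniform distribution on these rays is invariant. Its density is at
most a multiple of $1/|y|$, which lies in $L^{p/2}$ for $p<4$. The remaining claims
follow from Theorem~\ref{thm:main} and Remark~\ref{rem:after}(c).

The sets $\omega$ considered here are also those of the resolvent estimate for
the Schr\"odinger operator on the disc in \cite{ALM}.
\end{example}

\begin{example}[No quadratic storage function]
Let $M=\mathbb S^2$. Let $\omega$ be the open lune of longitudes in $(0,\gamma)$,
where $0<\gamma<\pi$, and let $c=1_\omega$. \emph{Then the OCP is strictly
dissipative on $\cX_p$ if and only if $p\ge4$. However, for no $p\in(2,\infty]$
does \eqref{eq:diss} hold on $\cX_p$ with a storage function
$\lambda(x)=\langle x,Px\rangle+\langle\tilde q,x\rangle$, where $P\in L(X,X)$ is
self-adjoint and $\tilde q\in X$.}

A great circle that misses the poles crosses every meridian and hence meets
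$\omega$. A great circle through the poles spends the fraction $\sigma/\pi$ of its
time within distance $\sigma$ of the north pole. As in \eqref{eq:caustic}, this
gives $(G_4)$. Let $\theta$ be the distance from the north pole. The uniform
distribution on the great circles that contain a meridian of longitude in
$(\gamma,\pi)$ avoids $\omega$, and its density is at most a multiple of
$1/\sin\theta$. So $(G_p)$ fails for $p<4$. This proves the first claim.

Now suppose that a quadratic storage function exists. Insert $u=u_e$ and
$x=x_e\pm\xi$ into \eqref{eq:diss} and average the two inequalities. This gives
\[
\mathcal Q(\xi):=\|C\xi\|^2-2\langle P\xi,A\xi\rangle\ge\alpha(\|\xi\|)
\qquad\forall\xi\in\cX_p\cap D(A).
\]
By homogeneity, $\mathcal Q(\xi)\ge0$ for every smooth $\xi$. Let $\beta\ne0$ be
real and smooth, supported near a point of the equator and in the longitudes
$(\gamma,\pi)$. Let $\xi_n(t)$ correspond to
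$\psi_n(t)=e^{-it\Lambda}(\beta e^{in\theta})$ under \eqref{eq:half}. Since
$|d\theta|=1$, geometric optics \cite{Lax} gives $t_0\in(0,1)$ and a smooth
amplitude $\beta_t$ with $\psi_n(t)=\beta_te^{in(\theta-t)}+O(1/n)$ uniformly on
$[0,t_0]\times M$. After scaling $\beta$, we thus have $\xi_n(t)\in\cX_p$ for all
$n$ and all $t\in[0,t_0]$. Hence
\begin{equation}\label{eq:noquad}
t_0\,\alpha(\|\beta\|_2)\le\int_0^{2\pi}\mathcal Q(\xi_n)\,dt
=\int_0^{2\pi}\|C\xi_n\|^2dt-\Big[\langle P\xi_n,\xi_n\rangle\Big]_0^{2\pi}.
\end{equation}

We show that the right-hand side tends to zero. The eigenvalues of $\Lambda$ are
$(k+j(j+1))^{1/2}=j+\frac12+o(1)$, so $e^{-2\pi i\Lambda}+I$ is compact. As
$\psi_n(0)$ tends weakly to zero, $\xi_n(2\pi)+\xi_n(0)\to0$. Thus the last term
in \eqref{eq:noquad} tends to zero. For smooth $f\ge1_{\overline\omega}$, (F3)
gives
\[
\limsup_{n\to\infty}\int_0^{2\pi}\|C\xi_n\|^2dt
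\le\int_M\beta(y)^2\int_0^{2\pi}f\big(\pr\phi_t(y,d\theta(y))\big)\,dt\,dy .
\]
The rays in this integral meet $\overline\omega$ only at the poles. So the bound
tends to zero as $f$ decreases to $1_{\overline\omega}$. This contradicts
\eqref{eq:noquad}.
\end{example}

\begin{example}[The flat torus]
Let $M=\R^d/\Z^d$ and let $c$ be as in Assumption~\ref{as:wave}. \emph{For every
$p\in(2,\infty]$, including $p=\infty$, each of the statements (i)--(v) of
Theorem~\ref{thm:main} holds if and only if all the sets}
\[
Z_j=\Big\{y\in M\,\Big|\,\int_0^1c(y+tj)^2\,dt=0\Big\},
\qquad j\in\Z^d\setminus\{0\},
\]
\emph{have measure zero.}

Suppose first that $\mu\in\mathcal M$ satisfies \eqref{eq:bad}. For each direction
$\eta$, the closure of $\R\eta$ in $M$ is one of countably many subtori. Hence,
for some subtorus $H\ne\{0\}$, the restriction of $\mu$ to the directions with
closure $H$ is nonzero. This restriction is invariant under the flow. By Weyl's
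equidistribution theorem, its density $\rho_H\le\rho$ is invariant under
translations by $H$. Choose $j\in\Z^d\setminus\{0\}$ tangent to $H$. Then
\[
0=\int c^2\rho_H\,dy=\int\rho_H(y)\int_0^1c(y+tj)^2\,dt\,dy,
\]
so $|Z_j|>0$. Thus, if all $Z_j$ are null sets, $(G_p)$ holds and
Theorem~\ref{thm:suff} applies.

Conversely, let $|Z_j|>0$. The set $Z_j$ is invariant under translations along
$j$, and $c=0$ a.e.\ on it. The Fej\'er means $\beta$ of $1_{Z_j}$ are therefore
trigonometric polynomials with frequencies $l\perp j$. They satisfy
$0\le\beta\le1$ and converge to $1_{Z_j}$ in $L^2$. Fix such a $\beta$ and set
$\psi_n(t)=e^{-it\Lambda}(\beta e^{2\pi inj\cdot y})$. The finitely many
eigenvalues involved are
\[
\big(k+4\pi^2(n^2|j|^2+|l|^2)\big)^{1/2}=2\pi n|j|+o(1).
\]
Hence $|\psi_n(t)|\to\beta$ uniformly on $[0,T]\times M$. Choose first $\beta$
close to $1_{Z_j}$ and then $n$ large. After normalization we obtain
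\eqref{eq:waves} with $\kappa=2|Z_j|^{-1/2}$, for every $p\le\infty$. By
Remark~\ref{rem:after}(a), statements (ii) and (iii) fail, and with them (i), (iv)
and (v).
\end{example}

\section{Conclusion}

For wave equations on closed manifolds and smooth uniformly convex domains with
an $L^p$ bound on the velocity, $2<p<\infty$, we have characterized strict
dissipativity and the near equilibrium turnpike property by the geometric
condition $(G_p)$. Under such constraints, ellipticity is replaced by approximate
ellipticity, and quadratic storage functions by energy dependent ones. The
examples show that both changes are needed. Two questions remain open. For
$p=\infty$ we have proved necessity only on the flat torus. The Gaussian
construction does not reach this case, because the supremum of a random wave of
frequency $1/h$ grows like $|\log h|^{1/2}$, cf.\ \cite{BL}. For nonconvex domains,
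rays may graze the boundary, and Lemma~\ref{lem:smooth} would need a different
proof.

\end{document}
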